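# A converse to the positionality of SumToInfinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turn-based games on graphs whose edges carry arbitrary elements of a group $G$. Given a function $f\colon G\to\mathbb R$ that is unbounded above, the first player wants the value of $f$ on the partial products to tend to $+\infty$. For $G=\mathbb Z$ and $f$ the identity, this is the $\boldsymbol\Pi^0_3$-complete objective $\mathsf{SumToInfinity}$, which Casares, Ohlmann and Vandenhove proved positional. We show that it is the only positional objective of this form, up to a homomorphism from $G$ to $\mathbb Z$. For every other prefix-independent one, including the variant with rational weights, a step counter together with finite memory fails in some finitely branching game. We also classify the objectives of this form that have finite memory without being prefix-independent, and we determine when finite memory suffices to escape to infinity in the Cayley graph of a finitely generated group.

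## 1 Context and contribution

A *game* is played by Eve and Adam on a directed graph with an initial vertex and no dead-ends, whose edges are labelled by letters of an alphabet $C$. The owner of the current vertex selects the next edge. Eve wins an infinite play if its label lies in the *objective* $W\subseteq C^\omega$. The *residuals* of $W$ are the sets $\{w\mid uw\in W\}$ for $u\in C^*$, and $W$ is *prefix-independent* if it has only one residual.

A strategy *has $m$ states* if it can be implemented with a memory taking $m$ values. The memory is updated as a function of its old value and the last edge, and Eve's move is a function of the current vertex and the memory. An objective is *positional* if one state is enough in every game that Eve wins, whatever its cardinality.

A *clocked strategy* has finitely many states, but both of its functions may also read the number of edges played so far. These are the "step counter and finite memory" strategies of [1]. We say that *clocked strategies suffice* for $W$ if Eve has a winning one in every finitely branching game that she wins. The number of states may depend on the game.

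Casares, Ohlmann and Vandenhove [2] found the first positional objective outside $\boldsymbol\Sigma^0_3$:
$$\mathsf{SumToInfinity}=\{w\in\mathbb Z^\omega\mid w_0+\dots+w_{n}\to+\infty\}.$$
Sun [8] extended their result to countable disjunctions of such conditions. We ask how far it survives a change of the weights, or of the way their accumulation is measured. For a group $G$ and a function $f\colon G\to\mathbb R$, define the *divergence objective*
$$\mathsf{Div}(G,f)=\{w\in G^\omega\mid f(w_0w_1\cdots w_{n})\to+\infty\}.$$
As in [2], the alphabet is the whole group. We always assume that $f$ is unbounded above, since the objective is empty otherwise. The group may be non-abelian or uncountable, and $f$ need not respect the group law in any way.

If $\varphi\colon G\to\mathbb Z$ is a nonzero homomorphism, then $\mathsf{Div}(G,\varphi)$ is $\mathsf{SumToInfinity}$ after relabelling the edges, so it is positional by [2]. Our main result is the converse.

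**Theorem 1.** *Let $G$ be a group, let $f\colon G\to\mathbb R$ be unbounded above, and let $W=\mathsf{Div}(G,f)$.*

1. *$W$ is positional if and only if $W=\mathsf{Div}(G,\varphi)$ for a nonzero homomorphism $\varphi\colon G\to\mathbb Z$.*
2. *If $W$ is prefix-independent and not positional, there is a finitely branching game that Eve wins, but not with any clocked strategy.*

The criterion is easy to apply, because it forces $\{g\mid f(g^n)\to+\infty\}=\{g\mid\varphi(g)>0\}$. For instance, the lower bound holds when the quantity that must diverge is:

- a sum of rational weights;
- the minimum or the maximum of two integer sums;
- the norm of a product of matrices in $\mathrm{SL}_d(\mathbb R)$, for $d\ge2$.

The case of the maximum contrasts with "one of the two sums tends to $+\infty$", which is positional [8].

Without prefix-independence, the only further objectives with finite memory come from subgroups of finite index.

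**Theorem 2.** *In the setting of Theorem 1, clocked strategies suffice for $W$ if and only if there are a subgroup $H$ of finite index, a nonzero homomorphism $\varphi\colon H\to\mathbb Z$, and a nonempty set $Y$ of elements from distinct right cosets of $H$, such that for all sequences $(x_n)$ in $G$,*
$$f(x_n)\to+\infty\iff\text{for all large }n,\ x_n=h_ny_n\text{ with }h_n\in H,\ y_n\in Y,\text{ and }\varphi(h_n)\to+\infty.\tag{1}$$
*In that case, $W$ has a finite number $r$ of residuals. Strategies with $r$ states are then enough in all games, and some finitely branching game requires $r$ states even with a clock.*

We also obtain two results for finite alphabets. First, the two weights $1$ and $-\sqrt2$ already make finite memory insufficient for driving the sum to $+\infty$ (Corollary 17). Second, let $C$ be a finite generating set of $G$ with $1\in C=C^{-1}$. Let $\mathsf{Escape}(G,C)\subseteq C^\omega$ consist of the words whose partial products visit each element of $G$ finitely often.

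**Theorem 3.** *Let $G$ be an infinite group with a finite generating set $C$ as above.*

1. *If $G$ maps onto $\mathbb Z$ with finite kernel, then $\mathsf{Escape}(G,C)$ is positional.*
2. *If $G$ maps onto the infinite dihedral group with finite kernel, then two states are enough in all games, and one is not.*
3. *In all other cases, clocked strategies do not suffice.*

The closest lower bounds are those of Bose et al. [1], who treat the classical quantitative objectives up to the second Borel level. They prove that clocked strategies do not suffice for $\liminf$ total payoff with a finite threshold. Kozachinskiy [5] uses weights in totally ordered groups to obtain objectives that are positional over finite graphs. Theorem 1 is similar in spirit to the characterisation of parity objectives by Colcombet and Niwiński [4], which assumes positionality for both players.

Our proofs borrow several devices. Making Eve choose from a set offered by Adam comes from Ohlmann [6]. Letting Adam delay along an infinite path, and analysing the memory with Ramsey's theorem, follow [1]. Incomparable residuals give memory lower bounds in [3]. The coset count that defines $\varphi$ is classical in the theory of ends of groups [7].

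Section 2 builds a game and extracts combinatorial information from any winning clocked strategy. Section 3 turns this information into a homomorphism. Section 4 removes prefix-independence, and Section 5 treats finite alphabets.

We leave open the classification for arbitrary $f$ when the alphabet is restricted to a finite generating set.

## 2 A game for the lower bound

This section and the next prove the following statement.

**Proposition 4.** *If $\mathsf{Div}(G,f)$ is prefix-independent and clocked strategies suffice for it, then it equals $\mathsf{Div}(G,\varphi)$ for a nonzero homomorphism $\varphi\colon G\to\mathbb Z$.*

Assume these hypotheses. Until the last paragraph of Section 3, assume also that $G$ is countable. Replacing $f$ by $\max(f,0)$, we may take $f\ge0$.

We use Ramsey's theorem in its diagonal form. Suppose we are given countably many colourings, each with finitely many colours, of the $d$-element subsets of an infinite set of natural numbers. Then there is an infinite subset $I$ on which every colouring is *eventually constant*: it is constant on the $d$-element subsets of $I$ that lie beyond some threshold, which depends on the colouring.

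**Large sets.** Call $D\subseteq G$ *large* if it contains $\{x\mid f(x)\ge n\}$ for some $n$. Large sets are nonempty and closed under finite intersections, and $G\setminus\{1\}$ is large. We have $f(x_n)\to+\infty$ exactly when $(x_n)$ is eventually in each large set.

Every sequence in $G$ is the sequence of partial products of some word. Prefix-independence thus says that, for all $a\in G$, we have $f(x_n)\to+\infty$ if and only if $f(ax_n)\to+\infty$. This gives two facts.

- **(L1)** If $D$ is large, so is $aD$. Otherwise, pick $x_n\notin aD$ with $f(x_n)\ge n$. Then $f(a^{-1}x_n)\to+\infty$, although $a^{-1}x_n\notin D$.
- **(L2)** If $D$ is large and $B$ is finite, then $Bz\subseteq D$ for some $z$. Indeed, $\bigcap_{b\in B}b^{-1}D$ is large.

The goal of this section is the following lemma.

**Lemma 5.** *There is an integer $m$ such that, for every large set $D$, there are a large set $R$, a submonoid $M$ of $G$, and a set $T$ with $M\subseteq T\subseteq G$, satisfying:*

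- **(P1)** *for every sequence $(x_i)$ in $R$, there are $i<j$ with $x_jx_i^{-1}\in M$;*
- **(P2)** *for all $t\in T$ and $g_0,\dots,g_m\in G$, there are $i\ne j$ with $g_ig_j^{-1}t\in T$;*
- **(P3)** *$TR\subseteq D$.*

**Example 6.** For $\mathsf{SumToInfinity}$, one can take $m=1$, $M=T=\mathbb N$, and $R$ a half-line inside $D$. For rational weights, the conclusion is impossible. The set $R$ contains a strictly decreasing sequence, so (P1) puts a negative number in $M$. Then $M+R=\mathbb Q$, which violates (P3) whenever $D\neq\mathbb Q$.

**Definition of the game.** Fix finite sets $F_0\subseteq F_1\subseteq\cdots$ with union $G$ and $1\in F_0$. By (L1), the sets
$$R_k=\{x\in G\mid f(ax)\ge k\text{ for all }a\in F_k\}$$
are large. Pick $z_k\in R_k$, with $z_0=1$.

Adam's vertices are the triples $(k,n,\tau)\in\mathbb N^3$, whose entries we call the *level*, the *countdown* and the *time*. Eve's vertices are the triples $(k,A,\tau)$, where $A$ is a nonempty finite subset of $R_k\times\mathbb N_{>0}$. The initial vertex is $(0,0,0)$. There are four kinds of edges.

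| Kind | Source | Label | Target | Condition |
|---|---|---|---|---|
| wait | $(k,n,\tau)$ | $z_\tau^{-1}z_{\tau+1}$ | $(k,n',\tau+1)$ | $n'\le n$ |
| climb | $(k,n,\tau)$ | $z_\tau^{-1}uz_{\tau+1}$ | $(k',n',\tau+1)$ | $k<k'\le\tau$, $\ n'\le\tau$, $\ F_ku\subseteq F_{k'}$ |
| question | $(k,n,\tau)$ | $z_\tau^{-1}x$ | $(k,A,\tau+1)$ | $(x,n)\in A\subseteq(R_k\cap F_\tau)\times\{1,\dots,\tau\}$ |
| answer | $(k,A,\tau)$ | $y^{-1}z_{\tau+1}$ | $(k,n'-1,\tau+1)$ | $(y,n')\in A$ |

The game is finitely branching, since a climb has $u\in F_{k'}$. For the last two kinds, we say that Adam *asks* $(x,n)$ and that Eve *answers* $(y,n')$. Informally, Adam hides a pair in the set $A$, and Eve should recall which one it was.

Consider a finite play ending in $(k,n,\tau)$ whose labels have product $p$. Its *error* is $e=pz_\tau^{-1}$. Waiting preserves the error, and a climb changes it to $eu$. If Adam asks $(x,n)$, the product of the labels becomes $ex$. If Eve then answers $(y,n')$, the error becomes $exy^{-1}$.

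**Lemma 7.** *Eve wins this game.*

*Proof.* She always answers the pair that was asked. Then the error at level $k$ always lies in $F_k$. Since $k\le\tau$, the product $ez_\tau$ at a vertex of Adam satisfies $f(ez_\tau)\ge\tau$. The product $ex$ at a vertex of Eve satisfies $f(ex)\ge k$.

Within a level, the countdown never increases, and each answered question decreases it. Levels never decrease, so only finitely many questions are asked at each level. Hence $f$ tends to $+\infty$ along the play. ∎

**Errors that Adam can force.** By hypothesis, Eve has a winning clocked strategy $\sigma$, say with $m$ states. The number of edges played is recorded in the vertices, so we may regard $\sigma$ as having no clock. In particular, *at each vertex of Eve, $\sigma$ uses at most $m$ different answers*.

A *history* is a finite play that is consistent with $\sigma$ and ends in a vertex of Adam. An *extension* of a history is a history that has it as a prefix.

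Let $M_k$ be the set of all $h\in G$ with the following property. For every $n'$ there is $n$ such that each history of level $k$, countdown at least $n$ and any error $e$ has an extension of level $k$, countdown at least $n'$ and error $eh$. Extensions can be composed, so $M_k$ is a submonoid of $G$.

**Lemma 8.** *For every sequence $(x_i)$ in $R_k$, there are $i<j$ with $x_jx_i^{-1}\in M_k$.*

*Proof.* Write $(x,n)\rightsquigarrow_{\mu,\tau}(y,n')$ if, at the vertex $(k,n,\tau)$ with memory state $\mu$, Adam can ask $(x,n)$ in such a way that $\sigma$ answers $(y,n')$. For each state $\mu$ and indices $i<j$, colour the triples $n<n'<\tau$ of positive integers as follows:

- *up*, if $(x_i,n)\rightsquigarrow_{\mu,\tau}(x_j,n')$;
- *down*, if this fails but $(x_j,n')\rightsquigarrow_{\mu,\tau}(x_i,n)$;
- *blank*, otherwise.

Let $I$ be an infinite set on which all these colourings are eventually constant, with eventual colours $c_\mu(i,j)$. There are finitely many states. By Ramsey's theorem for pairs, we may therefore pass to a subsequence of $(x_i)$ for which $c_\mu(i,j)=c_\mu$ depends only on $\mu$.

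No $c_\mu$ is blank. To see this, take $n_0<\dots<n_m<\tau$ in $I$, beyond the thresholds for all indices up to $m$, and with $x_0,\dots,x_m\in F_\tau$. The set $A=\{(x_i,n_i)\mid i\le m\}$ has $m+1$ elements, so some $(x_i,n_i)$ is never answered at $(k,A,\tau+1)$. Asking this pair from $(k,n_i,\tau)$ in state $\mu$ yields an answer $(x_j,n_j)$ with $j\ne i$. The corresponding triple is not blank.

We show that $x_1x_0^{-1}\in M_k$. Let $n'$ be given. For each $j\ge1$, choose new numbers $\ell_j<n_j$ in $I$, where $\ell_j$ exceeds $n'$ and the thresholds for the index pairs $(0,j)$ and $(j,j+1)$, for all states.

Start from any history of level $k$, countdown at least $n_1$ and error $e$. Adam plays in stages $j=1,2,\dots$ At the start of stage $j$, the countdown is at least $n_j$ and the error is $ex_1x_j^{-1}$. He picks $n''\in I$ above both $n_j$ and $n_{j+1}$, and waits until he is at $(k,n_j,\tau)$ for some $\tau\in I$ above $n''$. Let $\mu$ be the memory state at that moment. He then asks $(x_j,n_j)$.

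- If $c_\mu$ is down, he can obtain the answer $(x_0,\ell_j)$. The error becomes $ex_1x_0^{-1}$ and the countdown is at least $n'$, as required.
- If $c_\mu$ is up, he can obtain the answer $(x_{j+1},n'')$. The error becomes $ex_1x_{j+1}^{-1}$ and the countdown is at least $n_{j+1}$, so stage $j+1$ can begin.

After the question of any stage, the product of the labels is $ex_1x_j^{-1}x_j=ex_1$. Infinitely many stages would thus give a losing play consistent with $\sigma$. So the first case eventually occurs. ∎

*Proof of Lemma 5.* Let $D$ be large. There is a history $\pi$ such that every longer finite play that begins with $\pi$ and is consistent with $\sigma$ has its product in $D$. Otherwise, Adam could make the product leave $D$ infinitely often.

Let $k_0$ and $e$ be the level and the error of $\pi$, and choose $k>k_0$ with $F_{k_0}e^{-1}\subseteq F_k$. Put $R=R_k$ and $M=M_k$, so that (P1) is Lemma 8. Let $T$ be the set of all $t$ such that $\pi$ has extensions of level $k$, error $t$ and arbitrarily large countdown.

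Adam can wait as long as he likes and then climb to level $k$ with $u=e^{-1}$. Hence $1\in T$, and the definition of $M_k$ gives $M\subseteq T$.

For (P3), let $t\in T$ and $x\in R$. From an extension of $\pi$ of level $k$ with error $t$ and positive countdown, Adam can wait and then ask $(x,1)$. The product becomes $tx$, so $tx\in D$.

For (P2), we may assume that $g_0,\dots,g_m$ are distinct. By (L2), choose $z$ such that all the elements $x_i=t^{-1}g_iz$ lie in $R$. Given $n$, take an extension of $\pi$ of level $k$ with error $t$ and countdown above $n$. Adam waits until he is at $(k,n+1,\tau)$, with $\tau$ large enough to allow the set $A=\{x_0,\dots,x_m\}\times\{n+1\}$. He asks a pair $(x_i,n+1)$ that $\sigma$ never answers at $(k,A,\tau+1)$.

The answer is $(x_j,n+1)$ for some $j\ne i$. The new countdown is $n$, and the new error is
$$tx_ix_j^{-1}=g_ig_j^{-1}t.$$
Some pair $(i,j)$ occurs for infinitely many $n$, and then $g_ig_j^{-1}t\in T$. ∎

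## 3 Construction of the homomorphism

The rest of the proof for countable groups uses only Lemma 5 and the properties of large sets.

**A preorder on $G$.** Any submonoid $M$ of $G$ defines a preorder by $x\le y\iff yx^{-1}\in M$. It is invariant under multiplication on the right. We write $x<y$ if $x\le y$ and $y\not\le x$. A set is *well-quasi-ordered* (wqo) if every sequence in it has indices $i<j$ with $x_i\le x_j$.

We use the following standard facts. Subsets, finite unions and right translates of wqo sets are wqo. In a wqo set, every sequence has a non-decreasing subsequence, and no infinite sequence is strictly decreasing. Every wqo set is contained in $MB$ for some finite $B$.

Fix $R$ and $M$ as given by Lemma 5 for the large set $G\setminus\{1\}$, and use the preorder of this $M$. Its equivalence classes are the cosets $Kx$ of the subgroup $K=M\cap M^{-1}$. Let $\mathcal L$ be the family of wqo subsets of $G$. By (P1), $R\in\mathcal L$.

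**Claim 9.** *$M\ne K$.*

*Proof.* Suppose that $M=K$. Being wqo, $R$ then meets only finitely many cosets, say $d$. By (L2), any finite set of elements from distinct cosets has a right translate inside $R$, and the translated elements still lie in distinct cosets. So there are just $d$ cosets, and $R$ meets all of them. Thus $MR=G$, contradicting (P3). ∎

**Claim 10.** *For every $X\in\mathcal L$ and every large set $D$, there is a finite set $B$ with $X\subseteq DB$. Moreover, $\mathcal L$ contains $M$, and is closed under left translation and under products.*

*Proof.* Let $R',M',T'$ be given by Lemma 5 for $D\cap R$, and pick $x'\in R'$. The set $T'x'$ is nonempty, satisfies (P2), and is contained in $D\cap R$. It is therefore wqo and has a minimal element $t$. The set $P=T'x't^{-1}$ has three properties:

- (a) $1\in P\subseteq(D\cap R)t^{-1}$;
- (b) no $p\in P$ satisfies $p<1$;
- (c) for all $g_0,\dots,g_m\in G$, there are $i\ne j$ with $g_ig_j^{-1}\in P$.

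Consider chains $b_1<\dots<b_\ell$ such that $b_jb_i^{-1}\notin P$ whenever $i<j$. By (b), such a chain also has $b_ib_j^{-1}\notin P$ for $i<j$. Hence $\ell\le m$ by (c).

Take such a chain of maximal length. By Claim 9, we can translate it on the right so that $b_\ell<1$. Every $x\in M$ then satisfies $b_\ell<x$, so maximality gives $xb_i^{-1}\in P$ for some $i$. Therefore
$$M\subseteq Dt^{-1}\{b_1,\dots,b_\ell\}.$$
Each $X\in\mathcal L$ is covered by finitely many right translates of $M$, which proves the first assertion. Taking $D=R$ in the inclusion above gives $M\in\mathcal L$.

For $a\in G$ and $X\in\mathcal L$, apply the first assertion to the large set $a^{-1}R$. This gives $aX\subseteq RB$ with $B$ finite, so $aX\in\mathcal L$.

Finally, let $X,X'\in\mathcal L$, and write $X\subseteq MB$ with $B$ finite. We now know that $BX'\in\mathcal L$, so $BX'\subseteq MB'$ with $B'$ finite. Hence $XX'\subseteq MB'\in\mathcal L$. ∎

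**Claim 11.** *There is $L\in\mathcal L$ with $G=L\cup L^{-1}$.*

*Proof.* Take $P$ as in the previous proof. By (a), $P\in\mathcal L$. By (c), there is a maximal set $B$ such that $b'b^{-1}\notin P$ for all distinct $b,b'\in B$, and it is finite. By maximality and since $1\in P$, every $g\in G$ satisfies $gb^{-1}\in P$ or $bg^{-1}\in P$ for some $b\in B$. So we can take $L=PB\cup B^{-1}P$. ∎

**Claim 12.** *If $X$ and $X^{-1}$ both belong to $\mathcal L$, then $X$ meets only finitely many cosets $Kx$.*

*Proof.* Otherwise, $X$ contains a strictly increasing infinite sequence. Since $X^{-1}$ is wqo, this sequence has two terms $x<y$ with $x^{-1}\le y^{-1}$, that is, with $y^{-1}x\in M$.

Put $h=xy^{-1}$. Then $h<1$, so $1>h>h^2>\cdots$. But $h=y(y^{-1}x)y^{-1}$, so all these powers lie in $yMy^{-1}$. This set is wqo by Claim 10, a contradiction. ∎

**Definition of $\varphi$.** Let $E=MLM$, which belongs to $\mathcal L$ by Claim 10. It is a union of cosets $Kx$, it satisfies $Eh\subseteq E$ for $h\in M$, and $G=E\cup E^{-1}$. In particular, $1\in E$.

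For $g\in G$, the set $E\setminus Eg$ is contained in $E$, and its inverse is contained in $g^{-1}E$. By Claim 12, it consists of finitely many cosets. So does $Eg\setminus E=(E\setminus Eg^{-1})g$.

For two unions of cosets $X,X'$ that differ by finitely many cosets, let $\Delta(X,X')$ be the number of cosets in $X\setminus X'$ minus the number in $X'\setminus X$. This quantity is invariant under right translation, and $\Delta(X,X'')=\Delta(X,X')+\Delta(X',X'')$. Define
$$\varphi(g)=\Delta(E,Eg).$$
Then $\varphi(gg')=\Delta(E,Eg')+\Delta(Eg',Egg')=\varphi(g')+\varphi(g)$, so $\varphi$ is a homomorphism to $\mathbb Z$.

For $h\in M$ we have $\varphi(h)\ge0$. Consequently, $\varphi$ is bounded below on each member of $\mathcal L$.

Now take $h\in M\setminus K$, using Claim 9. If $\varphi(h)=0$, then $Eh=E$, so the wqo set $E$ contains the sequence $1>h^{-1}>h^{-2}>\cdots$. This is impossible, so $\varphi\ne0$.

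**Claim 13.** *A set is large if and only if it contains $N_c=\{g\mid\varphi(g)\ge c\}$ for some $c$.*

*Proof.* Since $\varphi$ is nonzero and bounded below on $R$, each $N_c$ contains a left translate of $R$. It is thus large by (L1).

Conversely, let $D$ be large, and let $R',M',T'$ be given by Lemma 5 for $D$. As $\varphi$ is bounded above on $E^{-1}$, some $N_c$ is contained in $E$, and hence belongs to $\mathcal L$. By Claim 10, $N_c\subseteq R'B$ for a finite $B$. By (P1), $R'B$ is wqo for the preorder of $M'$, so $N_c\subseteq M'B'$ for a finite $B'$. Use (L2) to choose $z$ with $B'z\subseteq R'$. Then (P3) gives
$$N_{c+\varphi(z)}=N_cz\subseteq M'R'\subseteq D.\qquad∎$$

Claim 13 gives $\mathsf{Div}(G,f)=\mathsf{Div}(G,\varphi)$, which proves Proposition 4 for countable groups.

**Uncountable groups.** We need an elementary observation, which is used again in Section 4.

**Lemma 14.** *Let $\varphi,\psi\colon H\to\mathbb Z$ be homomorphisms with $\varphi\ne0$. If $\varphi(h)>0$ always implies $\psi(h)>0$, then $\psi$ is a positive rational multiple of $\varphi$.*

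*Proof.* Fix $h$ with $\varphi(h)>0$. If $\varphi(a)=0$, then $\psi(a^nh)>0$ for all $n\in\mathbb Z$, so $\psi(a)=0$. Thus $\psi$ factors through the cyclic group $\varphi(H)$, and $\psi(h)>0$. ∎

Let $G$ now be arbitrary, and fix a countable subgroup $G_0$ on which $f$ is unbounded. The hypotheses of Proposition 4 pass to each countable subgroup $G'\supseteq G_0$. We obtain homomorphisms $\varphi_{G'}\colon G'\to\mathbb Z$, and $\varphi_{G'}(g)>0$ exactly when $f(g^n)\to+\infty$.

Fix $g_0\in G_0$ with this property, and divide each $\varphi_{G'}$ by its value at $g_0$. By Lemma 14, the resulting maps agree where they overlap, so they define a homomorphism $\varphi\colon G\to\mathbb Q$. Its image is countable, hence is already the image of some $G'$, hence is cyclic. We can therefore rescale $\varphi$ to take integer values. The letters of any word lie in some $G'$, so $\mathsf{Div}(G,f)=\mathsf{Div}(G,\varphi)$. This completes the proof of Proposition 4.

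## 4 Memory of general divergence objectives

Let $W=\mathsf{Div}(G,f)$ be arbitrary. The residual of $W$ by a finite word depends only on the product $g$ of that word, and we denote it by $W_g$. All residuals are nonempty.

The inclusion $W_g\subseteq W_{g'}$ means that $f(gx_n)\to+\infty$ implies $f(g'x_n)\to+\infty$. It is therefore equivalent to $W_{ga}\subseteq W_{g'a}$, for any $a\in G$. It follows that
$$H=\{h\in G\mid W_h=W\}$$
is a subgroup whose right cosets correspond bijectively to the residuals.

**Lemma 15.** *If clocked strategies suffice for $W$, then $W$ has a finite number $r$ of residuals. Moreover, Eve wins some finitely branching game in which every winning clocked strategy has at least $r$ states.*

*Proof.* We first show that distinct residuals are incomparable. If not, then $W_g\subsetneq W$ for some $g$, and so $W_{g^{j+1}}\subsetneq W_{g^j}$ for all $j$. Set $z_0=1$. For $\tau\ge1$, choose $z_\tau$ with $f(g^jz_\tau)\ge\tau$ for all $0\le j\le\tau$. The product of a long prefix of a word in $W_{g^\tau}$ has this property.

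Consider the game in which Adam owns vertices $s_\tau$ and $(i,\tau)$, and Eve owns vertices $[i,\tau]$, for $i,\tau\in\mathbb N$. It starts at $s_0$ and has the following edges:

- $s_\tau\to s_{\tau+1}$ and $(i,\tau)\to(i,\tau+1)$, labelled $z_\tau^{-1}z_{\tau+1}$;
- $s_\tau\to(0,\tau+1)$, labelled $z_\tau^{-1}g^jz_{\tau+1}$, for each $0\le j\le\tau$;
- $(i,\tau)\to[i,\tau+1]$, labelled $z_\tau^{-1}$;
- $[i,\tau]\to(i+1,\tau+1)$, labelled $z_{\tau+1}$.

At $[i,\tau]$, Eve may instead *stop*, by entering an infinite path that spells a word of $W_{g^i}\setminus W_{g^{i+1}}$. Once Adam has chosen $j$, the product is $g^jz_\tau$ at $(i,\tau)$ and $g^j$ at $[i,\tau]$. So Eve wins by stopping when $i=j$. She loses if she stops with $i<j$, or if she declines to stop infinitely often.

Take a winning clocked strategy with $m$ states. For each $i$, colour the pairs $\tau<\tau'$ of even numbers by the following map. It sends a memory state at $[i,\tau]$ to "stop" if Eve stops, and otherwise to the state in which she arrives at $[i+1,\tau']$. Let $I$ be an infinite set on which all these colourings are eventually constant.

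After choosing $j$, Adam leads the play through $[0,\tau_0],[1,\tau_1],\dots$, where each $\tau_i\in I$ is beyond the threshold of the $i$-th colouring. The index at which Eve stops is then determined by her memory state at $[0,\tau_0]$. So it takes at most $m$ values as $j$ varies. But it must be finite and at least $j$, a contradiction.

Now let $W_{g_j}$, for $j\in J$, be distinct residuals, where $J$ is $\mathbb N$ or a nonempty finite initial segment of it. By incomparability, there are words $w^{i,j}\in W_{g_i}$ such that $w^{i,j}\notin W_{g_j}$ when $i\ne j$.

In a second game, Adam follows an infinite path spelling a word of $W$. At any time $\tau$, he may choose $j\in J$ with $j\le\tau$ and leave the path by an edge that makes the product $g_j$. This edge leads to a vertex of Eve depending only on $\tau$. She chooses $i$ and he chooses $j'$, both in $J$ and at most $\tau$, along edges labelled $1$. The play then spells $w^{i,j'}$.

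Eve wins by choosing $i=j$, and any other choice loses to $j'=j$. At this single vertex and time, she thus needs $\min(|J|,\tau+1)$ different moves. Hence $J$ is finite, and she needs at least $|J|$ states. ∎

**Lemma 16.** *If clocked strategies suffice for $W$, then (1) holds for the subgroup $H$ above and suitable $\varphi$ and $Y$.*

*Proof.* By Lemma 15, $H$ has finite index. Let $Y$ contain one representative of each coset $Hy$ on which $f$ is unbounded above. For nonempty $Z\subseteq Y$, define $f_Z\colon H\to\mathbb R$ by $f_Z(h)=\max_{y\in Z}f(hy)$. We have $f_Z(h_n)\to+\infty$ exactly when $f(h_ny_n)\to+\infty$ for some sequence $(y_n)$ in $Z$. By the definition of $H$, the objective $\mathsf{Div}(H,f_Z)$ is therefore prefix-independent.

We check that clocked strategies suffice for it. Take a finitely branching game over $H$ that Eve wins, and build a game over $G$ as follows. For each vertex $v$ and each $y\in Z$, there is a vertex $(v,y)$ with the same owner as $v$. For each edge $v\xrightarrow{h}v'$, an edge labelled $1$ leads from $(v,y)$ to a fresh vertex of Eve. There she picks $y'\in Z$ and moves to $(v',y')$ with label $y^{-1}hy'$. The game begins with an edge labelled by some $y_0\in Z$ into $(v_0,y_0)$, where $v_0$ is the old initial vertex.

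If the original play has partial products $h_n$, the new play has partial products $h_ny_n$, each occurring twice. Eve wins the new game for $W$ by following her strategy and picking each $y_n$ to maximise $f(h_ny_n)$. She therefore has a winning clocked strategy in it. She can simulate this strategy in the original game by also storing $y_n$ in her memory.

Proposition 4 now gives nonzero homomorphisms $\varphi_Z\colon H\to\mathbb Z$ with $\mathsf{Div}(H,f_Z)=\mathsf{Div}(H,\varphi_Z)$. Put $\varphi=\varphi_Y$. For $y\in Y$ we have $f_{\{y\}}\le f_Y$, so $\varphi_{\{y\}}(h)>0$ implies $\varphi(h)>0$. By Lemma 14, these two homomorphisms are positively proportional. Hence $f(h_ny)\to+\infty$ if and only if $\varphi(h_n)\to+\infty$. Splitting an arbitrary sequence among the finitely many cosets gives (1). ∎

**The upper bound.** Consider the variant of $\mathsf{SumToInfinity}$ in which edges may be marked, and Eve must also see only finitely many marks. We claim that it is positional.

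For each infinite cardinal $\kappa$, [2] constructs a well-ordered monotone graph $U$ that is *almost-universal* for $\mathsf{SumToInfinity}$. This means that all infinite paths of $U$ are winning, and that every tree of size less than $\kappa$ whose branches are winning has a vertex whose subtree admits a graph morphism to $U$. By [6, Theorem 3.2 and Lemma 4.5], a prefix-independent objective with such graphs is positional.

The same graph $U$, with no edge marked, is almost-universal for the variant. Indeed, a tree with finitely many marks on each branch has a vertex with no mark below it. This proves the claim.

Now suppose that (1) holds for some subgroup $H$ of finite index. Extend $Y$ to a set of representatives of all right cosets, and write the product of the first $n$ labels as $h_ny_n$. Both $y_{n+1}$ and the integer
$$\varphi(h_{n+1})-\varphi(h_n)=\varphi(y_nw_ny_{n+1}^{-1})\tag{2}$$
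depend only on $y_n$ and the next label $w_n$. Given any game, record $y_n$ in the vertices, use (2) as the weight, and mark the edges with $y_{n+1}\notin Y$. By (1), the objective becomes the variant above. A positional winning strategy for it is a winning strategy with $[G:H]$ states in the original game.

Together with Lemmas 15 and 16, where $[G:H]=r$, this proves Theorem 2.

If $W$ is positional, Lemma 15 gives $r=1$, so $W$ is prefix-independent and Proposition 4 applies. Conversely, $\mathsf{Div}(G,\varphi)$ is positional by [2]. This is the first part of Theorem 1, and the second part then follows from Proposition 4.

## 5 Finite alphabets

**Real weights.** The lower bound for rational weights transfers by approximation.

**Corollary 17.** *Let $C\subseteq\mathbb R$ contain a positive and a negative number, and consider the objective over $C$ that the partial sums tend to $+\infty$. If $C\subseteq\lambda\mathbb Z$ for some $\lambda>0$, it is positional. Otherwise, Eve wins some finitely branching game in which no strategy with finitely many states (and no clock) wins.*

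*Proof.* The first case is [2]. In the second, $C$ generates a dense subgroup of $\mathbb R$. For $a>0>b$ in $C$, there are positive integers $p,q$ with $pa+qb$ arbitrarily close to $0$. So $-a$ and $-b$ are limits of finite sums of elements of $C$, and these sums are dense in $\mathbb R$.

Take the game of Theorem 1 for rational weights, with the time recorded in its vertices. Replace each edge of weight $w$ at time $\tau$ by a nonempty path over $C$ whose sum is within $2^{-\tau}$ of $w$, placing its non-negative weights first.

The partial sums at the old vertices change by at most $2$. Inside a new path, they are at least the smaller of their values at its two ends. So every play keeps its winner, and a winning finite-memory strategy would give a winning clocked strategy in the original game. ∎

**Escaping in a Cayley graph.** We use the following classical facts [7]. An infinite finitely generated group has one, two or infinitely many ends. It has two ends exactly when it maps with finite kernel onto $\mathbb Z$ or the infinite dihedral group. If it has infinitely many ends, then Stallings' theorem implies that it contains a free group of rank two.

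*Proof of Theorem 3.* In the first two cases, $G$ has a subgroup $H$, of index one or two respectively, with a homomorphism $\varphi\colon H\to\mathbb Z$ of finite kernel. In the notation of (2), a word escapes exactly when $|\varphi(h_n)|\to\infty$. The weights (2) are bounded because $C$ is finite, so this means that $\varphi(h_n)\to+\infty$ or $-\varphi(h_n)\to+\infty$.

By [8, Corollary 1.2], the objective that at least one of countably many integer sums tends to $+\infty$ is positional. Hence $[G:H]$ states are enough. In the dihedral case, give Eve a vertex with two cycles whose products map to distinct reflections. Repeating either cycle loses and alternating them wins, so one state is not enough.

For the third case, we construct a word $u$ and, for $n\ge2$ and $1\le i\le n$, words $u_{n,i}$ and $v_{n,i}$ over $C$, such that:

- (i) the products of $u_{n,i}$ and $v_{n,i}$ are inverse to each other;
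- (ii) every word $u\,u_{2,i_2}v_{2,j_2}\,u_{3,i_3}v_{3,j_3}\cdots$ with $i_n\ne j_n$ for all $n$ escapes.

These words give the lower bound. Padding with the letter $1$, assume that $u_{n,1},\dots,u_{n,n}$ have equal length. After spelling $u$, the game proceeds in rounds $n=2,3,\dots$ Adam picks $i$ and spells $u_{n,i}$, arriving at a vertex of Eve that depends only on $n$. She picks $\ell\in\{1,\dots,n\}$ along an edge labelled $1$. He then picks $j\ne\ell$ and spells $v_{n,j}$.

By (ii), Eve wins by choosing $\ell=i$. Against a clocked strategy with $m$ states, in each round $n>m$ Adam picks an $i$ that she never chooses at that vertex and time. He then picks $j=i$. By (i), all these rounds end with the same product, so Eve loses.

Suppose first that $G$ contains a free group with basis $a,b$. Let $u$ be empty, and for $N=n^2+i$ take
$$u_{n,i}=a^Nba^{-N},\qquad v_{n,i}=a^Nb^{-1}a^{-N}.$$
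In a word as in (ii), consecutive occurrences of $b^{\pm1}$ are separated by a nontrivial power of $a$. None of them cancels, so the partial products leave every finite set. This remains true when $a^{\pm1}$ and $b^{\pm1}$ are replaced by fixed words over $C$.

Suppose finally that $G$ has one end. Write $|x|$ for word length, so that the distance from $x$ to $y$ in the Cayley graph is $|x^{-1}y|$.

**Claim 18.** *For all $k,\rho$ there is $\lambda(k,\rho)$ with the following property. If $Q\subseteq G$ has at most $k$ elements, then any two points at distance more than $\lambda(k,\rho)$ from $Q$ are joined by a path that stays at distance more than $\rho$ from $Q$.*

*Proof of the claim.* We argue by induction on $k$, the case $k=0$ being trivial. Since $G$ has one end, there are $\rho<\rho_1<\rho_2$ such that any two points at distance $\rho_1$ from a point $q$ are joined by a detour whose distance to $q$ stays in $(\rho,\rho_2]$. Put $\lambda(k,\rho)=\max\{\rho_1,\lambda(k-1,\rho+2\rho_2)\}$.

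If two points of $Q$ are within distance $2\rho_2$, discard one of them and apply the induction hypothesis. Otherwise, take any path, and replace each of its passages through a ball of radius $\rho_1$ around a point of $Q$ by a detour. ◁

Let $\lambda_n=\lambda((n!)^2,n)$. We choose the words round by round. Let $P_n$ be the set of possible products at the start of round $n$ for words as in (ii). We maintain that $|p|>\lambda_n$ for all $p\in P_n$, starting with any $u$ whose product is longer than $\lambda_2$.

Given $P_n$, pick $x_1,\dots,x_n\in G$ with lengths increasing so fast that, for all $p\in P_n$ and $i\ne j$,
$$|px_i|>\lambda_n\qquad\text{and}\qquad|px_ix_j^{-1}|>\max(\lambda_n,\lambda_{n+1}).$$
By Claim 18, we can let $u_{n,i}$ label a path from $1$ to $x_i$ that stays at distance more than $n$ from $P_n^{-1}$. Likewise, let $v_{n,j}$ label a path from $1$ to $x_j^{-1}$ that stays at distance more than $n$ from $\{(px_i)^{-1}\mid p\in P_n,\ i\ne j\}$. Both sets have at most $(n!)^2$ elements.

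Property (i) is immediate, and the invariant holds for $P_{n+1}$. In a word as in (ii), every partial product during round $n$ has length greater than $n$. This gives (ii) and completes the proof of Theorem 3. ∎
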